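\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\sP}{\mathsf P}
\newcommand{\sZ}{\mathsf Z}

\begin{document}

\title{A Logarithmic Correction to the Net-Zero Procrastination Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jeon, Tong, and Zhao showed that three procrastination parameters govern the joint scheduling of deferrable and nondeferrable demand under net metering. With independent supply and unchanged rates, two of them are linear in time. We ask how the third, which operates when the household neither imports nor exports, depends on the number $n$ of intervals left. We consider periodic tariffs, uniformly mixing Markovian supply, and internal prices that avoid the tariff rates and satisfy smoothness and nondegeneracy conditions. At such a price $\lambda$, the threshold equals a conditional-mean forecast plus $\kappa(\lambda)\log n+\phi(\lambda)$, with an error that tends to zero. The coefficient is explicit: $\kappa=-\frac12(\sigma^2/m')'$, where $m(\lambda)$ and $\sigma^2(\lambda)$ are the long-run mean and variance of the charging induced by $\lambda$. It can have either sign, even with quadratic utility and independent supply. If the forecast alone is used on a compact interval of such prices until $N$ intervals remain, the worst-case loss is of order $(\log N)^2/N$, unless $\kappa$ vanishes there. The logarithmic term reduces the loss to $O(1/N)$, and $\phi$ reduces it to $O(N^{-6/5})$.
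\end{abstract}

\section{Introduction}
The dependence of an optimal threshold on the remaining time is an old subject. Moser \cite{moser} and Gilbert and Mosteller \cite{gm} studied it for the selection of one item out of $n$, where uniform values lead to the effective horizon $n+\log n+O(1)$. For the assignment problem of Derman, Lieberman, and Ross \cite{dlr}, which includes the selection of a fixed fraction of the items, Albright and Derman \cite{ad} found the first-order limit of the thresholds.

The same issue arises when a household with local generation serves a deferrable demand, such as electric vehicle (EV) charging, together with price-responsive loads. Jeon, Tong, and Zhao \cite{jtz} proved that the optimal policy under net energy metering (NEM) is described by parameters $\theta_t^-$, $\theta_t^0$, and $\theta_t^+$, used when the household exports, is net-zero, and imports, respectively. By their Proposition~2, if generation is independent and the rates do not change, then $\theta_t^-$ is constant and $\theta_t^+$ falls by the charger capacity in each interval. The number of these parameters to be learned therefore does not grow with the horizon. No such law is given for $\theta_t^0$, which is left to a neural network.

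This paper asks what the missing law is. The parameter $\theta_t^0$ sets the division of local generation between the two demands. It depends on the internal price at which that generation is divided, so it is a curve in each interval. We determine this curve up to a vanishing error at all prices that are regular in the sense of Section~\ref{sec:assume}.

\subsection{Related works}
The net-zero zone for nondeferrable demand alone was characterized in \cite{at}. With deferrable demand, the optimal net-zero decision is described through the Bellman equation in \cite{jtz} and in its recent extension to energy communities \cite{jtz2}.

Much of the theory for the related problems of selling or selecting many units concerns the optimal value. It includes fluid approximations \cite{gvr}, bounded and logarithmic regret in the multi-secretary problem \cite{ag,bray}, lower bounds by Bellman certificates \cite{zhang}, and a bounded gap between re-solving and the optimal pricing policy \cite{ww}. Approximations of optimal prices in several inventory regimes appear in \cite{ar}, and second-order thresholds for a fixed number of choices in \cite{gs}. We know of no earlier expansion of the threshold to a vanishing error for rate-limited service with Markovian supply.

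Two ingredients of our result come from consumption theory: the martingale property of marginal utility \cite{hall} and the role of prudence in precautionary saving \cite{kimball}. With exponential utility and no constraints, the saving problem has a closed-form solution \cite{caballero}, and the prudence term of our coefficient can be obtained by that method.

The closest work in method is that of Gnedin and Seksenbayev \cite{gns} on the online selection of increasing subsequences. They obtain a logarithmic term in the value by comparison with approximate solutions and then show that the remainder converges. We follow this outline for the derivative of a value function with two state variables. We also use two standard tools, Poisson-equation correctors \cite{kushner} and the splitting of Markov chains \cite{nummelin}.

\subsection{Summary of results and contributions}
All results assume periodic data, uniformly mixing generation, and regular prices.

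First, Theorem~\ref{thm} expands the threshold as a forecast, a logarithmic term, and an offset, with error $O(n^{-1/10})$. The current generation and the time of day enter only through the forecast. The logarithmic coefficient is explicit. The offset is shown to exist but is not computed.

Second, Proposition~\ref{prop:coef} gives the coefficient in closed form for time-invariant data and independent generation. It shows that the linear law of \cite{jtz} does not extend to $\theta_t^0$, even up to a bounded error and even for quadratic utility.

Third, Proposition~\ref{prop:loss} bounds the surplus lost by using the expansion far from the deadline. When the coefficient is not identically zero, the logarithmic term strictly improves the order of the worst-case loss.

\subsection{Mathematical notations}
We write $\partial$ for the subdifferential in the energy variable. A prime on a function denotes its derivative in the price, and $x'$ denotes the state following $x$. The letter $C$ stands for positive constants that may change from line to line. These constants, and those in $O(\cdot)$, do not depend on the time to the deadline or on the state.

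\section{Problem Formulation}
\subsection{The household}
We use the model of \cite{jtz}. In interval $t\le T$, the scheduler observes the distributed generation (DG) $g_t$ and the remaining deferrable demand $y_t$, with $y_1\le T\bar v$. It chooses a charge $v_t\in[0,\min\{\bar v,y_t\}]$ and a consumption $\bm 0\le\bm d_t\le\bar{\bm d}$. It receives
\[
U_t(\bm d_t)-P_t(v_t+\mathbf 1^\top\bm d_t-g_t),\qquad P_t(z)=\max\{\pi_t^-z,\pi_t^+z\},
\]
and $y_{t+1}=y_t-v_t$. A penalty $q(y_{T+1})$ is paid at the end.

The rates, utilities, and DG transition laws have a common period $L\ge1$. The exogenous state is $x=(i,g)$, where $i=t\bmod L$ is the \emph{phase}. Its transition operator is $\sP f(x)=\E[f(x')\mid x]$. We fix the phase of the deadline and call $n=T-t$ the \emph{stage}.

\subsection{The threshold curve}
Let $c(v,x)$ be the surplus given up by charging $v\in[0,\bar v]$ rather than $0$, with $\bm d$ optimized in both cases, and let $c=+\infty$ for other $v$. It is convex in $v$, with slopes in $[\pi_i^-,\pi_i^+]$. The expected cost of leaving $y$ for the last $n$ intervals satisfies
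\begin{equation}\label{eq:bell}
J_{n+1}(y,x)=\E[W_n(y,x')\mid x],\qquad W_n(y,x)=\min_v\{c(v,x)+J_n(y-v,x)\},
\end{equation}
where $J_0=q$ on $[0,\infty)$ and $J_0=+\infty$ elsewhere.

A \emph{threshold at price $\lambda$}, written $\theta_n(\lambda,x)$, is any $y$ with $\lambda\in\partial J_n(y,x)$. The parameters of \cite{jtz} are
\[
\theta_t^\pm=\theta_n(\pi_t^\pm,x),\qquad\theta_t^0=\theta_n(\lambda,x),
\]
where in the second expression $\lambda$ is the multiplier of the net-zero constraint, that is, the internal price.

Let $D_i(\lambda)$ be the total consumption $\mathbf 1^\top\bm d$ that maximizes $U_i(\bm d)-\lambda\mathbf 1^\top\bm d$. The charge that maximizes $\lambda v-c(v,x)$ is
\begin{equation}\label{eq:s}
s(\lambda,x)=\begin{cases}
0,&\lambda<\pi_i^-,\\
\min\{\bar v,[g-D_i(\lambda)]^+\},&\pi_i^-<\lambda<\pi_i^+,\\
\bar v,&\lambda>\pi_i^+.
\end{cases}
\end{equation}
In the middle case $\lambda z-P_i(z)$ is maximized only at $z=0$. The unconstrained maximizer is therefore $g-D_i(\lambda)$, and concavity gives \eqref{eq:s}.

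\subsection{Model assumptions}\label{sec:assume}
\begin{enumerate}[label=A\arabic*)]
\item The utilities are continuous and concave, $\pi_i^-\le\pi_i^+$, and $q$ is convex with slope at $0$ greater than $\max_i\pi_i^+$.
\item There are $\epsilon>0$ and probability laws $\zeta_i$ such that the conditional law of the DG in phase $i$ dominates $\epsilon\zeta_i$, whatever the preceding DG value.
\end{enumerate}
A1 is contained in the assumptions of \cite{jtz}. A2 is Doeblin's mixing condition.

Call phase $i$ \emph{active} at $\lambda$ if $\pi_i^-<\lambda<\pi_i^+$ and $D_i$ is not constant near $\lambda$. A price $\lambda$ is \emph{regular} if it is not a tariff rate and the following hold.
\begin{enumerate}[label=R\arabic*)]
\item In each active phase, $D_i$ is single-valued and $C^3$ near $\lambda$.
\item In each active phase, the conditional law of the DG has a bounded Lipschitz density on neighborhoods of $D_i(\lambda)$ and $D_i(\lambda)+\bar v$, uniformly in the preceding DG value.
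\item In some active phase, $D_i'(\lambda)<0$ and $\zeta_i$ dominates a positive multiple of the uniform law on a nondegenerate closed interval $\mathcal B\subset(D_i(\lambda),D_i(\lambda)+\bar v)$.
\end{enumerate}
Regular prices form an open set. R2 permits atoms elsewhere, such as zero output at night. R3 says that the two demands sometimes share the local generation.

For example, take strictly concave quadratic device utilities and a Gaussian autoregression clipped to $[0,g_{\max}]$ at each step. Then A2 holds. With finitely many exceptions, a price is regular whenever some active phase has $D_i(\lambda)<g_{\max}$.

\section{Time Dependency of the Net-Zero Threshold}
\subsection{Why a logarithm appears}
If the internal price stayed at $\lambda$ until the deadline, the expected future charge would be the \emph{forecast}
\[
F_n(\lambda,x)=\sum_{k=1}^n\sP^ks(\lambda,\cdot)(x).
\]
This is the natural first guess for $\theta_n(\lambda,x)$. The following heuristic, which is not used in the proofs, shows what the guess misses.

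Suppose that the DG is i.i.d.\ with variance $\sigma^2$ and the charger limits do not bind. A DG surprise at stage $j$ is spread over about $j$ intervals, so it moves the price by about $\sigma/(j|D'|)$. By stage $j\ll n$, the price has accumulated a variance of about $\sigma^2/(jD'^2)$. The price is a martingale, so the expected consumption at stage $j$ differs from $D(\lambda)$ by about $\sigma^2D''/(2jD'^2)$. Summing over $j$ gives a multiple of $\log n$.

Charger limits add an effect of the same order. Whether the charger can respond to a price change is correlated with the surprise that caused the change.

\subsection{The main theorem}
Let $S_n(\lambda)$ be the sum of $s(\lambda,\cdot)$ over $n$ consecutive intervals, and define
\[
m(\lambda)=\lim_n\tfrac1n\E S_n(\lambda),\qquad\sigma^2(\lambda)=\lim_n\tfrac1n\operatorname{Var}S_n(\lambda).
\]
Appendix~\ref{app:thm} shows that these limits exist and that $F_n=nm+O(1)$. It also shows that, at regular prices, $m'>0$ and the derivative below exists.

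\begin{theorem}[Time dependency of the threshold curve]\label{thm}
Assume periodic data and A1--A2. Let $I$ be a compact interval of regular prices, and put
\begin{equation}\label{eq:kappa}
\kappa(\lambda)=-\frac12\,\frac{d}{d\lambda}\left(\frac{\sigma^2(\lambda)}{m'(\lambda)}\right).
\end{equation}
There are a constant $C$ and a function $\phi$ on $I$, H\"older continuous with exponent $1/5$, such that
\begin{equation}\label{eq:main}
\big|\theta_n(\lambda,x)-F_n(\lambda,x)-\kappa(\lambda)\log n-\phi(\lambda)\big|\le Cn^{-1/10}
\end{equation}
for all $n\ge1$, all $\lambda\in I$, every state $x$ at stage $n$, and every choice of threshold.
\end{theorem}

In particular, $\theta_n(\lambda,x)$ stays within a bounded distance of an affine function of $n$ if and only if $\kappa(\lambda)=0$. The coefficient depends only on the charging response at prices near $\lambda$. The offset may depend on the whole model and on the phase of the deadline. Neither depends on the current DG or the current phase.

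\subsection{The coefficient in closed form}
\begin{proposition}[Independent DG]\label{prop:coef}
Let $L=1$, let the DG be i.i.d., and let $\lambda$ be regular. Write $D=D(\lambda)$, let $f$ be the density in R2, and put
\[
p=\Pr(0<g-D<\bar v),\qquad\hat m=\E[g-D\mid0<g-D<\bar v].
\]
Then
\begin{equation}\label{eq:closed}
\kappa=-\frac{\sigma^2}{2p}\,\frac{D''}{D'^2}+\frac{\sigma^2}{2p^2}\big(f(D)-f(D+\bar v)\big)+(m-\hat m).
\end{equation}
\end{proposition}

For one device, $D''/D'^2$ is the absolute prudence of its utility \cite{kimball}. Through the first term, prudence leads the household to charge ahead of the forecast. The other two terms come from the charger limits and survive when the utility is quadratic.

\emph{Quadratic utility and uniform DG.} Let $g$ be uniform on $[0,g_{\max}]$. Consider prices in $(\pi^-,\pi^+)$ near which $D$ is linear and decreasing, with $0<D<g_{\max}-\bar v$. The first two terms of \eqref{eq:closed} vanish and $\hat m=\bar v/2$. Hence
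\[
\theta_n(\lambda)=n\,m(\lambda)+\Big(m(\lambda)-\frac{\bar v}2\Big)\log n+\phi(\lambda)+o(1).
\]
Here $m(\lambda)/\bar v$ is asymptotically the fraction of the remaining charger capacity that the demand needs. Far from the deadline, a demand that needs more than half of this capacity is postponed \emph{more} than the forecast suggests. One that needs less than half is postponed less.

\emph{Persistent DG.} Let $L=1$, and let $\lambda\in(\pi^-,\pi^+)$ satisfy R1 with $D'<0$. Suppose that the DG takes values in a closed interval $\mathcal B\subset(D,D+\bar v)$. It keeps its value with probability $\varrho<1$ and is otherwise redrawn uniformly. Then \eqref{eq:kappa} gives
\[
\kappa=-\frac12\,\frac{1+\varrho}{1-\varrho}\,\operatorname{Var}(g)\,\frac{D''}{D'^2},
\]
where the variance is that of the uniform law. At $\varrho=0.9$, this is $19$ times the coefficient of the independent model with the same marginal law.

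\section{Scheduling with Horizon-Independent Parameters}
Given a DG model, $F_n$ and $\kappa$ can be computed without dynamic programming. On $I$, the only remaining unknown in \eqref{eq:main} is one function of the price. Consider the curves
\[
\hat\theta_n^{(0)}=F_n,\qquad\hat\theta_n^{(1)}=F_n+\kappa\log n,\qquad\hat\theta_n^{(2)}=F_n+\kappa\log n+\phi.
\]
Each defines a policy. At a stage $n\ge N$ with remaining demand $y$, take the smallest $\nu\in I$ that solves
\begin{equation}\label{eq:rule}
\hat\theta_n^{(j)}(\nu,x)+s(\nu,x)=y.
\end{equation}
Charge $s(\nu,x)$ and choose the consumption optimally given this charge. If there is no solution, or if $n<N$, act optimally. Let $\mathcal L_j(N)$ be the expected surplus lost relative to the optimal policy, in the worst case over horizons and initial states.

\begin{proposition}[Loss from each approximation]\label{prop:loss}
Under the assumptions of Theorem~\ref{thm}, with $I$ of positive length, as $N\to\infty$,
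\[
\mathcal L_0(N)=O\Big(\frac{\log^2N}N\Big),\qquad\mathcal L_1(N)=O\Big(\frac1N\Big),\qquad\mathcal L_2(N)=O(N^{-6/5}).
\]
If $\kappa$ is not identically zero on $I$, then $\mathcal L_0(N)=\Theta(N^{-1}\log^2N)$.
\end{proposition}

The first policy re-solves the problem with completion required only in expectation. Its loss is already bounded in the horizon, as is that of re-solving in dynamic pricing \cite{ww}. The proposition finds the order of this loss and identifies the omitted logarithm as its cause.

\section{Conclusion}
For periodic data and uniformly mixing generation, the net-zero threshold at regular prices is a forecast plus an explicit multiple of $\log n$ and a convergent remainder. This gives a counterpart for $\theta_t^0$ of the linear law for $\theta_t^\pm$ in \cite{jtz}. The result does not cover the tariff rates themselves, and its constants may grow as those rates are approached. We do not claim that the exponent $1/10$ is sharp. The behavior of $\phi$ near a tariff rate is left open.

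\appendices
\section{Proof of Theorem~\ref{thm}}\label{app:thm}
By compactness, it suffices to work near one regular price. Fix an open interval $\mathcal I$ around it, so small that R1--R3 hold on $\mathcal I$ for the phases active at that price, with common bounds, neighborhoods, and $\mathcal B$. We may assume that $s(\cdot,x)$ is constant on $\mathcal I$ in all other phases. Each estimate below holds for prices in an arbitrary compact interval $I\subset\mathcal I$ and all sufficiently large stages, with constants depending on $I$. A proof may use earlier estimates on a larger such interval.

We first make all subgradients bounded. Choose $\ell_0<\min_i\pi_i^-$ and $\ell_1>\max_i\pi_i^+$, and replace $J_0$ by $\max\{\ell_0y,\ell_1y\}$ on $\mathbb R$. By induction, $J_n$ then has slope $\ell_0$ for $y<0$ and slope $\ell_1$ for $y>n\bar v$. In the original problem, its slope for $y>n\bar v$ exceeds every import rate by A1. In both problems, a minimizer in \eqref{eq:bell} therefore takes $y\in[0,(n+1)\bar v]$ into $[0,n\bar v]$. The two versions of $J_n$ thus differ by a constant on $[0,n\bar v]$ and have the same thresholds on $\mathcal I$. We use the new version.

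\subsection{The price martingale}
Call $(y,\lambda,x)$ a \emph{point at stage $n$} if $\lambda\in\partial J_n(y,x)$. Along a trajectory, subscripts denote stages and so decrease with time.

\begin{lemma}\label{lem:mart}
From every point at stage $N$ there is a trajectory of points $(Y_j,\lambda_j,x_j)$, $j=N,\dots,0$, adapted to the DG, with these properties.
\begin{enumerate}[label=(\roman*)]
\item The price $\lambda_j$ is a martingale in $[\ell_0,\ell_1]$.
\item The charge $Y_{j+1}-Y_j$ maximizes $\lambda_jv-c(v,x_j)$.
\item If two starting points have the same $x$, with $y\le\tilde y$ and $\lambda\le\tilde\lambda$, both inequalities persist along a common DG path.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(y,\lambda,x)$ be a point at stage $n+1$, and let $\partial^\mp$ denote left and right derivatives. Write $\lambda=(1-u)\partial^-J_{n+1}(y,x)+u\,\partial^+J_{n+1}(y,x)$, with $u=0$ if the two derivatives agree. Take the next price to be
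\[
\mu=(1-u)\partial^-W_n(y,x')+u\,\partial^+W_n(y,x').
\]
Bounded convergence gives $\E[\mu\mid x]=\lambda$. Take the largest minimizer $v$ in $W_n(y,x')$. Since $\partial W_n(y,x')=\partial c(v,x')\cap\partial J_n(y-v,x')$, the triple $(y-v,\mu,x')$ is a point and (ii) holds.

For (iii), if $y<\tilde y$, then $\mu\le\partial^+W_n(y,x')\le\partial^-W_n(\tilde y,x')\le\tilde\mu$. If $y=\tilde y$, then $u\le\tilde u$, so again $\mu\le\tilde\mu$. Finally, convexity of $c$ makes the smallest minimizer $Y$ of $c(y-Y,x')+J_n(Y,x')$ nondecreasing in $y$.
\end{proof}

\subsection{An approximate threshold curve}
By A2, there are periodic stationary laws $\omega_i$ with
\[
|\sP^kf(x)-\omega_{i+k}(f)|\le2(1-\epsilon)^k\|f\|_\infty
\]
for $x$ in phase $i$. Let $\omega$ be their average. Define
\[
\sZ f(x)=a_i+\sum_{k\ge0}\big(\sP^kf(x)-\omega_{i+k}(f)\big),\qquad a_0=0,\quad a_i-a_{i+1}=\omega_i(f)-\omega(f).
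\]
This is a bounded linear operator in the supremum norm, and $\sZ f-\sP\sZ f=f-\omega(f)$. For each price, put
\[
m=\omega(s),\qquad h=\sZ\sP s,\qquad H=s+h-m.
\]
Then $\sP H=h$, so $\xi=H(\lambda,x')-h(\lambda,x)$ is bounded and has conditional mean zero. Let $V(\lambda,x)=\E[\xi^2\mid x]$.

Over $n$ steps, $S_n-nm$ is the sum of the $n$ martingale differences $\xi$, plus the initial value of $h$, minus its final value. Therefore $m$ is the long-run mean, and
\begin{equation}\label{eq:F}
F_n=nm+h-\sP^nh,\qquad\E(S_n-nm)^2\le Cn,\qquad\sigma^2=\omega(V).
\end{equation}

We next record the regularity of these functions. If the next phase $i$ is active, then
\[
\sP s(\lambda,\cdot)(x)=\int_{D_i(\lambda)}^{D_i(\lambda)+\bar v}\Pr(g'>u\mid x)\,du.
\]
By R1--R2, this has a Lipschitz second derivative in $\lambda$, in the supremum norm over $x$. The same is then true of $m$ and $h$. In an active phase, $s'=-D_i'\mathbf 1\{0<g-D_i<\bar v\}\ge0$, so R3 gives $m'\ge1/C$.

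By R2, the next DG lies within $Cd$ of a kink of $s$ with conditional probability $O(d)$. Hence, for small $d$,
\begin{align}
\E\Big[\sup_{|\eta|\le d}\big|H(\lambda+\eta,x')-H(\lambda,x')-H'(\lambda,x')\eta\big|\,\Big|\,x\Big]&\le Cd^2,\label{eq:kink}\\
\E\big[|H'(\lambda+d,x')-H'(\lambda,x')|\,\big|\,x\big]&\le Cd.\nonumber
\end{align}
It follows that $V'=2\E[\xi H'(\lambda,x')\mid x]$ is Lipschitz in $\lambda$, uniformly in $x$. So are
\[
\beta=\frac{m''V}{2m'^2}-\frac{V'}{2m'},\qquad\kappa=\omega(\beta),\qquad\chi=\sZ\beta.
\]
This $\kappa$ agrees with \eqref{eq:kappa}.

Since $\kappa$ need not be differentiable, we smooth it. Extend it to a bounded Lipschitz function on $\mathbb R$, let $\kappa_j(\lambda)$ be its average over $[\lambda-j^{-1/2},\lambda+j^{-1/2}]$, and set $K_n=\sum_{j\le n}\kappa_j/j$. We have $|\kappa_j-\kappa|\le Cj^{-1/2}$, $|\kappa_j'|\le C$, and $\operatorname{Lip}(\kappa_j')\le Cj^{1/2}$. Thus
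\begin{equation}\label{eq:K}
|K_n'|\le C\log n,\qquad\operatorname{Lip}(K_n')\le C\sqrt n,\qquad K_{n+1}-K_n=\kappa/n+O(n^{-3/2}).
\end{equation}
Also $K_n-\kappa\log n=K_\infty+O(n^{-1/2})$ for a function $K_\infty$. Over a price distance $d$, this function changes by at most $Cd+C\sum_j\min\{d,j^{-1/2}\}/j\le C\sqrt d$.

The approximate curve is
\[
\Psi_n(\lambda,x)=nm(\lambda)+h(\lambda,x)+K_n(\lambda)+\chi(\lambda,x)/n.
\]
Put $G_n=\Psi_n+s$. Between prices within $d$ of $\lambda$, the secant slopes of both $\Psi_n$ and $G_n$ are
\begin{equation}\label{eq:slope}
nm'(\lambda)+O(nd+\log n).
\end{equation}
In particular, all their secant slopes lie in $[n/C,Cn]$.

\begin{lemma}\label{lem:approx}
The equation $G_n(\nu,x')=\Psi_{n+1}(\lambda,x)$ has a solution $\nu$ with $|\nu-\lambda|\le C/n$, and $\E[\nu\mid x]=\lambda+O(n^{-5/2})$.
\end{lemma}
\begin{proof}
The two sides differ by $O(1)$ at $\nu=\lambda$, so the first claim follows from \eqref{eq:slope}. Put $\eta=\nu-\lambda$ and note that $G_n=(n+1)m+H+K_n+\chi/n$. Expanding at $\lambda$ with \eqref{eq:kink} and \eqref{eq:K} gives
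\[
\big((n+1)m'+K_n'\big)\eta+\xi+\tfrac{n+1}2m''\eta^2+H'(x')\eta+e=\frac{\kappa+\chi(x)-\chi(x')}n+O(n^{-3/2}),
\]
where $|e|\le C/n$ and $\E[|e|\mid x]\le C/n^2$. Hence $\eta=-\xi/(nm')+O(n^{-2}\log n)$, and
\[
\E\big[\tfrac{n+1}2m''\eta^2+H'(x')\eta\mid x\big]=\beta(x)/n+O(n^{-2}\log n).
\]
Take conditional expectations in the expansion. The terms of order $1/n$ cancel because $\chi-\sP\chi=\beta-\kappa$. What remains is $((n+1)m'+K_n')\E[\eta\mid x]=O(n^{-3/2})$.
\end{proof}

\subsection{The residual is bounded}
The \emph{residual} of a point $(y,\lambda,x)$ at stage $n$ is $r=y-\Psi_n(\lambda,x)$.

\begin{lemma}\label{lem:coarse}
Every point at stage $n$ with $\lambda\in I$ has $|y-nm(\lambda)|\le Cn^{2/3}$. The next price $\mu$ on its trajectory has $|\mu-\lambda|\le Cn^{-1/3}$.
\end{lemma}
\begin{proof}
Let $\delta=n^{-1/3}$. By optional stopping, the price stays below $\lambda+\delta$ through stage $0$ with probability at least $\delta/(\ell_1-\ell_0)$. On this event every charge is at most $s(\lambda+\delta,x_j)$, and $Y_0\le0$ because $\lambda_0<\ell_1$. Thus $\Pr(S_n(\lambda+\delta)\ge y)\ge\delta/C$. Chebyshev's inequality and \eqref{eq:F} give
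\[
y\le nm(\lambda+\delta)+C\sqrt{n/\delta}\le nm(\lambda)+Cn^{2/3}.
\]
The lower bound is symmetric.

The next remaining demand is within $\bar v$ of $y$. By the first claim and $m'\ge1/C$, it lies strictly between the thresholds at the prices $\lambda\pm C_1n^{-1/3}$ if $C_1$ is large. Monotonicity of $\partial J_{n-1}$ gives the second claim.
\end{proof}

\begin{lemma}\label{lem:bounded}
Residuals of points with price in $I$ are bounded. From such a point at stage $n$, the price moves by at most $C/n$ in one step.

Moreover, let a compact interval $I_1\subset\mathcal I$ contain $I$ in its interior. Start at stage $N$ with $\lambda_N\in I$, take a large $k\le N$, and let $\mathcal E$ be the event that $\lambda_j\in I_1$ for all $k\le j\le N$. Then
\begin{equation}\label{eq:mean}
r_N=\E[r_k;\mathcal E]+O(k^{-1/3}),\qquad\Pr(\mathcal E^c)\le C/k,\qquad\E[|\lambda_k-\lambda_N|;\mathcal E]\le C/\sqrt k.
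\end{equation}
\end{lemma}
\begin{proof}
\emph{One step.} Let $(y,\lambda,x)$ be a point at stage $n+1$ with $\lambda\in I_1$. Let $\mu$ be the next price and let $\nu$ be as in Lemma~\ref{lem:approx}. Then
\[
y=r_{n+1}+G_n(\nu,x')=r_n+G_n(\mu,x').
\]
Thus $r_{n+1}-r_n=\Gamma(\mu-\nu)$, where $\Gamma$ is the secant slope of $G_n$, taken to be $nm'(\lambda)$ if $\mu=\nu$. Divide by $\Gamma$ and take conditional expectations. Lemmas~\ref{lem:mart} and~\ref{lem:approx} give
\begin{equation}\label{eq:w}
r_{n+1}=\E[wr_n\mid x]+O(n^{-3/2}),\qquad w=\frac{\Gamma^{-1}}{\E[\Gamma^{-1}\mid x]}.
\end{equation}
The weight $w$ is positive and has conditional mean one. By \eqref{eq:slope} and Lemma~\ref{lem:coarse}, $|w-1|\le Cn^{-1/3}$.

\emph{Boundedness.} Stop the trajectory at the first stage $\tau$ at which $\lambda_\tau\notin I_1$ or $\tau=k$. Let $\mathbb Q$ have as its density the product of the weights up to that time. By \eqref{eq:w},
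\begin{equation}\label{eq:Q}
r_N=\E_{\mathbb Q}r_\tau+O(k^{-1/2}).
\end{equation}
To control $\tau$, put $A_j=(Y_j-h(\lambda_j,x_j))/j$. For $j\ge\tau$, Lemma~\ref{lem:coarse} gives $A_j=m(\lambda_j)+O(j^{-1/3})$ and
\begin{align*}
j(A_j-A_{j+1})&=A_{j+1}+h(\lambda_{j+1},x_{j+1})-s(\lambda_j,x_j)-h(\lambda_j,x_j)\\
&=-\xi+O(j^{-1/3}),
\end{align*}
with $\xi$ evaluated at $\lambda_{j+1}$. These increments of $A$ are $O(1/j)$, and their conditional means under $\mathbb Q$ are $O(j^{-4/3})$.

If $\tau>k$, then $|m(\lambda_\tau)-m(\lambda_N)|\ge2a$ for a constant $a>0$. For $k$ large, the martingale part of $A$ must then have moved by at least $a$. The maximal Azuma inequality gives
\[
\mathbb Q(\tau\ge j)\le2e^{-j/C},\qquad j>k.
\]
Fix one such $k$. Since $|r_\tau|\le C\tau$, equation \eqref{eq:Q} bounds $r_N$ independently of $N$.

\emph{Removing the weights.} Apply this bound on a larger interval. The identity $r_{n+1}-r_n=\Gamma(\mu-\nu)$ now gives $|\mu-\lambda|\le C/n$, and \eqref{eq:slope} gives $|w-1|\le Cn^{-1}\log n$. For any large $k$, the density of $\mathbb Q$ therefore has second moment at most $\prod_{j\ge k}(1+Cj^{-2}\log^2j)$. Its $L^1$ distance from $1$ is $O(k^{-1/2}\log k)$, so $r_N=\E r_\tau+O(k^{-1/3})$.

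Under the original law the price is a martingale, so $\E(\lambda_\tau-\lambda_N)^2\le C/k$. This gives the last two bounds in \eqref{eq:mean}. The first follows because $r_\tau$ is bounded.
\end{proof}

\subsection{The residual converges}
\begin{lemma}\label{lem:couple}
Fix $\lambda\in I$, $z\in\mathbb R$, and two states of the same phase. The DG paths over the next $M$ steps can be coupled so that, except with probability $C(1+|z|)/\sqrt M$, they end in the same state and their sums of $s(\lambda,\cdot)$ satisfy $S-\tilde S=z$.
\end{lemma}
\begin{proof}
Use the same independent coins for both paths. At each step, with probability $\epsilon$, both paths take a common draw from $\zeta_i$. Otherwise they use the residual kernel, with a common draw if their states agree. In the phase specified by R3, split $\zeta_i$ further so that the draw is uniform on $\mathcal B$ with a fixed positive probability.

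The paths agree from the first draw from a $\zeta_i$ onward. This draw occurs in the first half except with probability $C/M$. The difference $z_0$ between the sums accumulated before it has $\E|z_0|\le\bar v/\epsilon$.

In the second half, choose at least $M/C$ disjoint pairs of consecutive steps, each beginning in the phase of R3. Call a pair free if its first value is a uniform draw and its second is a draw from $\zeta_{i+1}$. The number $R$ of free pairs is binomial and is at least $M/C$ except with probability $C/M$. Given the coins and all other values, the first values of the free pairs are independent and uniform on $\mathcal B$, because no later value depends on them. Each contributes $g-D_i(\lambda)$ to the sum.

A sum of $R$ such uniforms has a unimodal density bounded by $C/\sqrt R$. Its total variation distance from its translate by $z-z_0$ is thus at most $C|z-z_0|/\sqrt R$. Redraw these values for the two paths using a maximal coupling of the sum and its translate, and average over $z_0$.
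\end{proof}

\begin{lemma}\label{lem:cont}
Let two points at stage $n$ have prices $\lambda,\tilde\lambda\in I$ and residuals $r,\tilde r$. For all large $k\le n$,
\begin{equation}\label{eq:cont}
|r-\tilde r|\le C\big(1+k|\lambda-\tilde\lambda|\big)k^{-1/5}.
\end{equation}
\end{lemma}
\begin{proof}
\emph{The case $n=k$.} Put $d=k|\lambda-\tilde\lambda|$. Residuals are bounded, so we may assume $d\le k^{1/5}$, and we have $|y-\tilde y|\le C(1+d)$. Let $M=\lfloor k^{2/5}\rfloor$.

During the next $M$ steps both prices stay within $CM/k$ of $\lambda$, by Lemma~\ref{lem:bounded}. Since $s$ is Lipschitz in the price, the remaining demands at stage $k-M$ are
\[
Y=y-S+e,\qquad\tilde Y=\tilde y-\tilde S+\tilde e,\qquad|e|,|\tilde e|\le C_1k^{-1/5},
\]
where $S$ and $\tilde S$ are both computed at the fixed price $\lambda$.

Set $\delta=3C_1k^{-1/5}$ and apply Lemma~\ref{lem:couple} with $z=y-\tilde y-\delta$. When the coupling succeeds, the final states agree and $0<Y-\tilde Y\le2\delta$. Convexity of $J_{k-M}$ then gives $\lambda_{k-M}\ge\tilde\lambda_{k-M}$. Since $\Psi_{k-M}$ is increasing,
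\[
r_{k-M}-\tilde r_{k-M}\le Y-\tilde Y\le2\delta.
\]
Each trajectory is a function of its own DG path, so \eqref{eq:mean} applies to each, whatever the coupling. We obtain $r-\tilde r\le2\delta+C(1+d)/\sqrt M+Ck^{-1/3}$. Exchanging the points proves \eqref{eq:cont}.

\emph{The case $n>k$.} Suppose first that the states agree and $\lambda<\tilde\lambda$, so that $y\le\tilde y$. Use a common DG path. By Lemma~\ref{lem:mart}, the two prices are ordered martingales, and so $\E|\lambda_k-\tilde\lambda_k|=|\lambda-\tilde\lambda|$. Apply \eqref{eq:mean} to both trajectories, and the case already proved to their points at stage $k$. This gives \eqref{eq:cont}.

Two points at stage $n$ with equal prices have residuals within $Cn^{-1/5}$ by the first case. The general statement follows by inserting a point with price $\lambda$ and state $\tilde x$.
\end{proof}

We can now finish the proof. Take points with the same price $\lambda\in I$ at stages $N\ge n$, with residuals $r_N$ and $\tilde r_n$. Run the first to stage $n$. By \eqref{eq:mean}, and \eqref{eq:cont} with $k=\lfloor\sqrt n\rfloor$,
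\[
|r_N-\tilde r_n|\le C\big(1+\sqrt n\,\E[|\lambda_n-\lambda|;\mathcal E]\big)n^{-1/10}+Cn^{-1/3}\le Cn^{-1/10}.
\]
All residuals at price $\lambda$ therefore converge at this rate to a single limit $r_\infty(\lambda)$. Letting $n\to\infty$ in \eqref{eq:cont}, with $k$ of order $|\lambda-\tilde\lambda|^{-1}$, shows that $r_\infty$ is H\"older continuous with exponent $1/5$.

By \eqref{eq:F},
\[
\theta_n=F_n+K_n+\sP^nh+\chi/n+r_n.
\]
The term $\sP^nh$ converges geometrically to $\omega_{i_*}(h)$, where $i_*$ is the phase of the deadline. Hence \eqref{eq:main} holds for large $n$ with $\phi=r_\infty+K_\infty+\omega_{i_*}(h)$. Thresholds lie in $[0,n\bar v]$, so enlarging $C$ covers the remaining $n$. \hfill$\square$

\section{Proof of Propositions}
\subsection{Proof of Proposition~\ref{prop:coef}}
For i.i.d.\ DG, $m=\E s$ and $\sigma^2=\operatorname{Var}s$. Since $s'=-D'\mathbf 1\{0<g-D<\bar v\}$,
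\begin{gather*}
m'=-D'p,\qquad m''=-D''p+D'^2\big(f(D)-f(D+\bar v)\big),\\
(\sigma^2)'=2\E[(s-m)s']=-2D'p\,(\hat m-m).
\end{gather*}
Substituting in $\kappa=\sigma^2m''/(2m'^2)-(\sigma^2)'/(2m')$ gives \eqref{eq:closed}. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:loss}}
By R3, $0<m<\bar v$ on $I$. For large $N$, each curve therefore takes values in $[0,n\bar v]$, and the policies are feasible. Fix a stage and a state, and write $\Phi(v)=c(v,x)+J_n(y-v,x)$. Let $v^*$ minimize $\Phi$, let $\mu\in\partial W_n(y,x)$, and let $\hat v=s(\nu,x)$ be the action given by \eqref{eq:rule}. Telescoping \eqref{eq:bell} shows that the loss is the expected sum of the nonnegative gaps $\Phi(\hat v)-\Phi(v^*)$.

\emph{Upper bounds.} For $j=0,1,2$, respectively, let
\[
d_n=C_1n^{-1}\log n,\qquad d_n=C_1n^{-1},\qquad d_n=C_1n^{-11/10}.
\]
By \eqref{eq:F}, the slope of $F_n$ lies in $[n/C,Cn]$. Over a distance $d_n$, the function $\kappa\log n+\phi$ changes by $O(d_n\log n+d_n^{1/5})=o(nd_n)$. Apply Theorem~\ref{thm} on a slightly larger interval. For $C_1$ large, every threshold at $\nu+d_n$ exceeds $y-\hat v=\hat\theta_n^{(j)}(\nu,x)$, and every threshold at $\nu-d_n$ is below it.

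Hence any $\hat\mu\in\partial J_n(y-\hat v,x)$ is within $d_n$ of $\nu$. So is $\mu$. Indeed, $\mu>\nu+d_n$ would imply both $y-v^*>y-\hat v$ and $v^*\ge\hat v$, and the other side is symmetric. Since $\nu-\hat\mu\in\partial\Phi(\hat v)$,
\[
\Phi(\hat v)-\Phi(v^*)\le|\nu-\hat\mu|\,|s(\nu,x)-s(\mu,x)|\le Cd_n^2.
\]
Summing over $n\ge N$ gives the three bounds.

\emph{Lower bound.} Choose $\lambda_*$ in the interior of $I$ with $\kappa(\lambda_*)\ne0$. Start at stage $\lfloor(1+a)N\rfloor$ with demand $Nm(\lambda_*)$, where $a>0$ is small and fixed. Until stage $N$, the ratio $y/n$ stays within $Ca+o(1)$ of $m(\lambda_*)$ under any actions. Thus \eqref{eq:rule} with $j=0$ has a solution. Both $\nu$ and $\mu$ lie in a small neighborhood of $\lambda_*$, on which $|\kappa|\ge1/C$ and R3 holds with a fixed phase $i$ and interval $\mathcal B$.

Theorem~\ref{thm} gives
\[
(F_n+s)(\nu,x)-(F_n+s)(\mu,x)=\kappa(\mu)\log n+O(1),
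\]
so $|\nu-\mu|\ge(\log n)/(Cn)$. In phase $i$, the DG belongs to $\mathcal B$ with conditional probability at least $1/C$. On this event $s'=-D_i'\ge1/C$ between $\mu$ and $\nu$. Using $\mu\in\partial J_n(y-v^*,x)$,
\[
\Phi(\hat v)-\Phi(v^*)\ge c(\hat v,x)-c(v^*,x)-\mu(\hat v-v^*)=\int_\mu^\nu(\ell-\mu)\,s'(\ell,x)\,d\ell\ge\frac{\log^2n}{Cn^2}.
\]
There are $aN/L+O(1)$ such stages, so $\mathcal L_0(N)\ge(\log^2N)/(CN)$. \hfill$\square$

\end{document}
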